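# Adaptive Average Tracking for Linear Signals with Weak Noise: Small Leakage Selects Minimum-cost Edge Weights under a Threshold Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper identifies the limits of the coupling strengths in the standard linear edge-based adaptive law with leakage. The graph is undirected and connected. The reference signals come from identical stabilizable linear systems whose inputs differ by independent white noises of intensity $\sigma^2$. The leakage $\vartheta$ decays like $t^{-a}$, $0<a\le1$, and $\sigma^2/\vartheta\to\eta$. If $\eta>0$, then almost surely the tracking errors vanish and the strengths approach the Karush–Kuhn–Tucker points of an edge cost plus an explicit function of the Laplacian spectrum. For $\eta=0$, assume that $\vartheta\log\sigma\to0$ and that the agents have a single stability threshold $\lambda^*>0$ with simple critical eigenvalues. Then almost surely the errors vanish and the strengths approach the set of cheapest edge weights with algebraic connectivity at least $\lambda^*$. The local law thus attains the infimal cost of centrally designed constant weights for the same feedback gain. For a small constant leakage, the second result holds up to any fixed tolerance with exponentially small failure probability. So does the first, under a monotonicity condition.

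## 1. Introduction

In distributed average tracking, each agent holds one time-varying signal and must follow the average of all the signals through local interaction [2, 3, 4]. For general linear dynamics, the coupling that is needed depends on the algebraic connectivity $\lambda_2$, which no agent knows. The usual remedy is adaptation. Each edge raises its strength at a rate given by the squared disagreement across it [5, 6], and a leakage term [7] prevents upward drift. Zhao, Liu, Li and Duan [1] used this edge-based law for signals generated by linear systems and obtained ultimate bounds on the errors and the strengths.

Such bounds do not say which network the agents end up with, or how much coupling is wasted because the graph is unknown. A designer who knows the graph can find the best weights by semidefinite programming [8, 9]. Kempton, Herrmann and di Bernardo [10] solve such problems in a distributed way, using additional layers that estimate spectral quantities. It has also been observed that simple adaptation can tune a system to the border of instability [11, 12, 13]. For a network, however, that border contains many weight vectors of very different cost. To my knowledge, it has not been shown which of them the standard law selects.

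This paper answers that question for the linear part of the law in [1]. The graph is undirected and connected, and the reference inputs differ by independent white noises of intensity $\sigma^2$, with $\sigma^2/\vartheta\to\eta$ as the leakage $\vartheta$ tends to zero. Each edge may leak according to its own convex cost; the law in [1] corresponds to a quadratic cost. There are three contributions, stated here for a polynomially decaying, non-integrable leakage.

First, let $\eta>0$. For every stabilizable system, the strengths almost surely approach the Karush–Kuhn–Tucker (KKT) points of an explicit spectral potential (Theorem 1). Under a monotonicity condition, they converge to its unique minimizer. For scalar signals the potential is the log-determinant barrier function of interior-point methods.

Second, let $\eta=0$ and $\vartheta\log\sigma\to0$, and suppose that the agents have a single stability threshold $\lambda^*>0$ with simple critical eigenvalues. From every initial state, the strengths almost surely approach the globally cheapest weights with $\lambda_2\ge\lambda^*$ (Theorem 2). No eigenvalue is estimated, and $\lambda_2$ may be multiple at the optimum. With equal linear costs, the law maximizes the algebraic connectivity per unit of total weight. The threshold condition can be met by design for every unstable, stabilizable single-input system without imaginary eigenvalues.

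Third, in the setting of Theorem 2 the tracking errors solve the dual program. This gives the exact growth of the accumulated disagreement (Corollary 1).

Classical averaging [14] predicts the potential of Theorem 1 as long as the system with frozen weights is stable. The difficulty is that the weights may be destabilizing, and the limit in Theorem 2 is only marginally stable. The proofs adapt an arc-length time change from rate-independent systems [15], a limit-set argument from stochastic approximation [16], and a two-trajectory argument for escaping saddle points [17]. Selection by a slowly vanishing penalty is known in convex optimization [18].

*Notations.* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\otimes$ the Kronecker product, $\mathbf 1$ the vector of ones, and $\mathbf e_i$ a coordinate vector. Inequalities are entrywise for vectors and in the semidefinite order for symmetric matrices. The letters $c$ and $\gamma$ denote positive constants that may change from line to line.

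## 2. Preliminaries

### 2.1 Graph theory

**Assumption 1.** The graph is simple, undirected and connected, with $N\ge2$ nodes and $m$ edges.

Let the columns of $U\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. For an edge $e=\{i,j\}$ put $d_e=U^T(\mathbf e_i-\mathbf e_j)$. For weights $\alpha\ge0$, the Laplacian restricted to $\mathbf 1^\perp$ is
$$L(\alpha)=\sum_e\alpha_ed_ed_e^T,$$
with eigenvalues $\lambda_2(\alpha)\le\dots\le\lambda_N(\alpha)$. These are nondecreasing in every weight, $\lambda_2$ is concave, and $\lambda_2(\mathbf 1)>0$. The map $\alpha\mapsto L(\alpha)$ is injective.

**Lemma 1.** For symmetric matrices the following hold.

1. If a real function $h$ is Lipschitz, so is $L\mapsto h(L)$.
2. If $h$ is strictly decreasing and $L\ne\tilde L$, then $\operatorname{tr}[(h(L)-h(\tilde L))(L-\tilde L)]<0$.
3. If $L(s)$ is Lipschitz, then for almost every $s$ each ordered eigenvalue satisfies $\lambda_k'=\phi^TL'\phi$ for some unit eigenvector $\phi$ of $\lambda_k$.

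**Proof.** Orthonormal eigenbases of $L$ and $\tilde L$ satisfy
$$\phi_k^T(h(L)-h(\tilde L))\tilde\phi_l=(h(\lambda_k)-h(\tilde\lambda_l))\,\phi_k^T\tilde\phi_l .$$
Computing Frobenius norms and inner products in these bases gives 1 and 2. For 3, take a point $s$ where $L$ and $\lambda_k$ are differentiable. Along a subsequence $\delta\to0$, unit eigenvectors $\phi_\delta$ of $\lambda_k(s+\delta)$ converge to an eigenvector $\phi$ of $\lambda_k(s)$. Divide
$$\phi^T(L(s+\delta)-L(s))\phi_\delta=(\lambda_k(s+\delta)-\lambda_k(s))\phi^T\phi_\delta$$
by $\delta$ and pass to the limit. ∎

### 2.2 Consensus region

**Assumption 2.** The pair $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$ is stabilizable, and $B\neq0$.

For $Q>0$, let $P>0$ solve the algebraic Riccati equation
$$PA+A^TP-PBB^TP+Q=0. \tag{1}$$
Put $K=B^TP$ and $A_\lambda=A-\lambda BK$. Then
$$PA_\lambda+A_\lambda^TP=(1-2\lambda)K^TK-Q. \tag{2}$$
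Hence the consensus region [19], $\Lambda=\{\lambda\ge0:A_\lambda\text{ is Hurwitz}\}$, contains $[1/2,\infty)$. For $\lambda\in\Lambda$ define $\Sigma_\lambda$ and the modal variance $v(\lambda)$ by
$$A_\lambda\Sigma_\lambda+\Sigma_\lambda A_\lambda^T+BB^T=0,\qquad v(\lambda)=\operatorname{tr}(K\Sigma_\lambda K^T).$$
Set $v(\lambda)=\infty$ for $\lambda\notin\Lambda$.

**Lemma 2.**

1. If $(F,G)$ is stabilizable and $FX+XF^T+cGG^T=0$ with $X\ge0$ and $c>0$, then $F$ is Hurwitz.
2. The map $v:[0,\infty)\to(0,\infty]$ is continuous, is rational on $\Lambda$, and tends to zero at infinity.

**Proof.** If $y^*F=zy^*$ with $y\ne0$, then $2\operatorname{Re}z\;y^*Xy+c\|G^Ty\|^2=0$. For $\operatorname{Re}z\ge0$ this contradicts stabilizability, which proves 1.

The function $v$ is rational on $\Lambda$ by Cramer's rule, and positive because $KB\ne0$. By (2),
$$(2\lambda-1)v(\lambda)+\operatorname{tr}(Q\Sigma_\lambda)=\operatorname{tr}(B^TPB),$$
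so $v\to0$ at infinity. If $v$ is bounded along a sequence $\lambda_j\to\lambda$, the same identity bounds $\Sigma_{\lambda_j}$. Part 1, applied to a limit point, gives $\lambda\in\Lambda$. Thus $v$ is also continuous at the points outside $\Lambda$. ∎

## 3. Distributed average tracking with leaky adaptive coupling strengths

Agent $i$ has access to a signal generated by
$$dr_i=(Ar_i+Bf(t))\,dt+\sigma(t)B\,dW_i. \tag{3}$$
Here $f$ is an unknown, locally integrable common input, and the $W_i$ are independent standard Brownian motions in $\mathbb R^p$. To track $\bar r=\frac1N\sum_ir_i$, the agents run
$$\begin{aligned}
\dot s_i&=As_i-B\sum_{j:\,e=\{i,j\}}\alpha_eK(x_i-x_j),\qquad x_i=s_i+r_i,\qquad s_i(0)=0,\\
\dot\alpha_e&=\|K(x_i-x_j)\|^2-\vartheta(t)J_e'(\alpha_e)+\pi_e .
\end{aligned}\tag{4}$$
The function $J_e$ is the cost of edge $e$, and $J(\alpha)=\sum_eJ_e(\alpha_e)$. The term $\pi_e$ keeps $\alpha_e$ nonnegative: it is zero for $\alpha_e>0$, and at $\alpha_e=0$ it cancels a negative right-hand side. Therefore $0\le\pi\le\vartheta\nabla J(0)$ and $\pi^T\alpha=0$.

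**Assumption 3.**

1. Each $J_e$ is $C^\infty$, convex, nonnegative, nondecreasing and unbounded on $[0,\infty)$.
2. $\vartheta(t)=\vartheta_0(1+t)^{-a}$, with $\vartheta_0>0$ and $0\le a\le1$.
3. $\sigma(t)=\varsigma(\vartheta(t))$ for a fixed positive, continuous, nondecreasing function $\varsigma$ such that
$$\varsigma(\vartheta)^2/\vartheta\to\eta\in[0,\infty)\quad\text{and}\quad\vartheta\log\varsigma(\vartheta)\to0\qquad\text{as }\vartheta\to0 .$$

The noise may be very weak. For example, $\varsigma(\vartheta)=\exp(-\vartheta^{-1/2})$ is allowed.

**Algorithm 1.**

1. Solve (1) with any $Q>0$ and set $K=B^TP$.
2. Choose the costs and a common leakage schedule as in Assumption 3.
3. Run (4) from any $\alpha(0)\ge0$.

No step uses information about the graph.

**Remark 1.** For $J_e(\alpha_e)=\alpha_e^2/2$ and $a=0$, one has $\pi=0$, and (4) is the adaptive algorithm of [1] without its boundary-layer term. The adaptation rate $\mu$ of [1] has been normalized to one. Indeed, multiplying the signals and filter states by $\sqrt\mu$ replaces $(\mu,\vartheta,\sigma^2)$ by $(1,\mu\vartheta,\mu\sigma^2)$.

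The edge terms in (4) cancel in pairs, so $\sum_is_i=0$. Hence $\xi=(U^T\otimes I)x$ satisfies $\|\xi\|^2=\sum_i\|x_i-\bar r\|^2$. For a matrix $X\ge0$ with $n\times n$ blocks $X_{kl}$, define $Y(X)\ge0$ and $g(X)\ge0$ by
$$Y(X)_{kl}=\operatorname{tr}(KX_{kl}K^T),\qquad g_e(X)=d_e^TY(X)d_e .$$
Put $F(\alpha)=I\otimes A-L(\alpha)\otimes BK$ and $G=I\otimes B$. The closed loop is
$$d\xi=F(\alpha)\xi\,dt+\sigma G\,dW,\qquad \dot\alpha=g(\xi\xi^T)-\vartheta\nabla J(\alpha)+\pi, \tag{5}$$
where $W$ is a standard Brownian motion. Every pair $(F(\alpha),G)$ is stabilizable.

Let $w=\int_0^t\sigma\,dW$ and $\zeta=\xi-Gw$. For each continuous path $w$, the equation for $(\zeta,\alpha)$ is a locally Lipschitz equation reflected on a convex set. It has a unique solution, which depends continuously on $w$ [20]. The solution is global, because on bounded intervals the function $\frac12\zeta^T(I\otimes P)\zeta+\frac14\|\alpha\|^2+1$ has derivative at most a constant times itself.

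**Definition 1.** The algorithm *selects* a set $\mathcal Z$ if both of the following hold for the error $E(t)=\|\xi(t)\|+\operatorname{dist}(\alpha(t),\mathcal Z)$.

- For $0<a\le1$, every $\vartheta_0$ and every initial state, $E(t)\to0$ almost surely.
- For $a=0$ and every $\epsilon>0$, there are $\gamma,\bar\vartheta>0$ such that $\limsup_{t\to\infty}\mathbb P\{E(t)>\epsilon\}\le e^{-\gamma/\vartheta_0}$ for all $\vartheta_0\le\bar\vartheta$ and all initial states.

Initial states are arbitrary $r_i(0)$ and $\alpha(0)\ge0$, with $s_i(0)=0$. Assumptions 1–3 hold in the rest of this section.

### 3.1 Estimates on sample paths

By Itô's formula,
$$d(\xi\xi^T)=(F\xi\xi^T+\xi\xi^TF^T+\sigma^2GG^T)\,dt+dM, \tag{6}$$
where $M$ is a continuous matrix local martingale. When $\vartheta\le1$ we have $\sigma^2\le c\vartheta$, so the quadratic variation of each entry of $M$ grows at rate at most $c\vartheta\|\xi\|^2$.

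Put $\bar\alpha=\mathbf 1/(2\lambda_2(\mathbf 1))$, $q=\lambda_{\min}(Q)/2$, and
$$V=\tfrac12\xi^T(I\otimes P)\xi+\tfrac12\|\alpha-\bar\alpha\|^2 .$$
Equation (1) and $L(\bar\alpha)\ge I/2$ give
$$\xi^T(I\otimes P)F\xi\le-q\|\xi\|^2-(\alpha-\bar\alpha)^Tg(\xi\xi^T).$$
Use also the convexity of $J$ and $(\alpha-\bar\alpha)^T\pi\le0$. For $\vartheta\le1$ and some $c_0>0$, this yields
$$dV\le\big[-q\|\xi\|^2+\vartheta(c_0-J(\alpha))\big]dt+\tfrac12\operatorname{tr}((I\otimes P)\,dM). \tag{7}$$

The next lemma shows that the error cannot remain small for long at destabilizing weights.

**Lemma 3.** Suppose that $F^0=F(\alpha^0)$ has an eigenvalue $z$ with $\operatorname{Re}z>0$. There are $\delta,\gamma,c,T_0>0$, independent of $a$, $\vartheta_0$ and the initial state, such that for all $t_0\ge0$ and $T\ge T_0$,
$$\mathbb P\{\|\xi\|<\delta\text{ and }\|\alpha-\alpha^0\|<\delta\text{ on }[t_0,t_0+T]\}\le\frac{c\,e^{-\gamma T}}{\sigma(t_0+1)} .$$

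**Proof.** Let $y^*F^0=zy^*$ with $y\ne0$. By stabilizability, some column $b=G\mathbf e_l$ has $y^*b\ne0$. Put
$$\chi(t)=\min\{\max\{t-t_0,0\},1\},\qquad \omega=\frac{\int_{t_0}^{t_0+1}\sigma^{-1}\mathbf e_l^TdW}{\int_{t_0}^{t_0+1}\sigma^{-2}dt}.$$
The Gaussian variable $\omega$ has variance at least $\sigma(t_0+1)^2$. It is uncorrelated with the jointly Gaussian process $w-\omega\chi\mathbf e_l$, and hence independent of it.

Fix that process, and suppose that the event occurs for two values $\omega\ne\tilde\omega$. The two solutions agree up to $t_0$. Put
$$\Delta=(\Delta_1,\Delta_2)=(\xi-\tilde\xi,\ \alpha-\tilde\alpha)/(\omega-\tilde\omega).$$
On $[t_0,t_0+T]$,
$$\|\dot\Delta_1-F^0\Delta_1-b\dot\chi\|\le c\delta\|\Delta\|,\qquad \tfrac{d}{dt}\|\Delta_2\|^2\le c\delta\|\Delta\|^2. \tag{8}$$
The second inequality uses the monotonicity of $\nabla J$ and $(\alpha-\tilde\alpha)^T(\pi-\tilde\pi)\le0$.

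Choose $\gamma\in(0,\operatorname{Re}z)$ different from the real part of every eigenvalue of $F^0$. Let $E^+$ and $E^-$ be the unstable and stable subspaces of $F^0-\gamma I$. Give them Lyapunov norms $|\cdot|$ in which the flow of $F^0-\gamma I$ strictly expands and strictly contracts, respectively. Set
$$H(\Delta)=|\Delta_1^+|^2-|\Delta_1^-|^2-\|\Delta_2\|^2 .$$
For $t\ge t_0+1$, (8) gives $\dot H\ge2\gamma H+(c'-c\delta)\|\Delta\|^2$ with $c'>0$. Thus $\dot H\ge2\gamma H$ for small $\delta$.

Let $\Delta^0$ solve $\dot\Delta^0=F^0\Delta^0+b\dot\chi$ with $\Delta^0(t_0)=0$. Then
$$y^*\Delta^0(t_0+1)=y^*b\,(e^z-1)/z\ne0 .$$
Since $y^*$ annihilates $E^-$, this vector has a nonzero component in $E^+$. Hence $H(\Delta^0(t_0+T_0),0)\ge2$ for some $T_0\ge1$.

On $[t_0,t_0+T_0]$, (8) and Gronwall's inequality give $\|\Delta_1-\Delta^0\|+\|\Delta_2\|^2\le c\delta$. For small $\delta$, therefore, $H(\Delta(t_0+T_0))\ge1$, and
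$$e^{2\gamma(T-T_0)}\le H(\Delta(t_0+T))\le c\delta^2/|\omega-\tilde\omega|^2 .$$
So the values of $\omega$ for which the event occurs form a set of diameter at most $ce^{-\gamma T}$. The density of $\omega$ is at most $1/\sigma(t_0+1)$, and Fubini's theorem completes the proof. ∎

Choose countably many of the sets in Lemma 3,
$$\mathcal U_k=\{(\xi,\alpha):\|\xi\|<\delta_k,\ \|\alpha-\alpha^k\|<\delta_k\},$$
that together cover all points $(0,\alpha)$ for which $F(\alpha)$ has an eigenvalue with positive real part.

Put $\tau(t)=\int_0^t\vartheta$, which tends to infinity. Define $t_l$ by $\tau(t_l)=l$, write $\vartheta_l=\vartheta(t_l)$, and call $[t_l,t_{l+1}]$ a *block*. Given a constant $R$ and an integer $j\ge1$, a block is *$j$-regular* if:

- **(R1)** On the block, $\vartheta\le1/j$ and $V\le R$, and $\int_{t_l}^{t_{l+1}}\|\xi\|^2\le R$.
- **(R2)** On the block, $\|M(t)-M(t_l)\|\le1/j$.
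- **(R3)** For $k\le j$, the state does not stay in $\mathcal U_k$ throughout any subinterval on which $\tau$ increases by $1/j$.

A time is *$j$-regular* if its block and the $j$ blocks on each side of it are $j$-regular.

**Lemma 4.** There is $R$, independent of $a$, $\vartheta_0$ and the initial state, such that the following hold for every $j$.

1. If $a>0$, then almost surely all sufficiently large times are $j$-regular.
2. There are $\gamma_j,\bar\vartheta_j>0$ such that, for $a=0$, $\vartheta_0\le\bar\vartheta_j$ and any initial state,
$$\limsup_{t\to\infty}\mathbb P\{t\text{ is not }j\text{-regular}\}\le e^{-\gamma_j/\vartheta_0}.$$

**Proof.** Fix $t'$ with $\vartheta(t')\le1$, and put $\kappa=\gamma_0/\vartheta(t')$. For a small enough constant $\gamma_0$, Itô's formula and (7) bound the drift of $e^{\kappa V}$ after time $t'$ by
$$\kappa\vartheta e^{\kappa V}\big(c_0-J(\alpha)-\tfrac q2\|\xi\|^2\big).$$
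The last factor never exceeds $c_0$, and it is at most $-2$ when $V\ge R_0$, for a suitable constant $R_0$. With $C=1+c_0/2$, the process $e^{2\kappa\tau}(e^{\kappa V}-Ce^{\kappa R_0})$ is therefore a local supermartingale. It is bounded below on bounded intervals. Conditioning on the state at $t'$ and using Markov's inequality gives, for $t\ge t'$,
$$\mathbb P\Big\{V(t)>1+\max\{R_0,\ V(t')-2(\tau(t)-\tau(t'))\}\Big\}\le(1+C)e^{-\gamma_0/\vartheta(t')}. \tag{9}$$

If $a>0$, then $t_l\ge l/\vartheta_0$, so $\sum_le^{-\gamma/\vartheta_l}<\infty$ for every $\gamma>0$. Apply (9) to consecutive $t_l$. By the Borel–Cantelli lemma, almost surely $V(t_l)\le R_0+1$ for all large $l$. If $a=0$, apply (9) with $t'=0$. For each large $l$, the same bound then fails with probability at most $ce^{-\gamma_0/\vartheta_0}$.

Next, apply the exponential martingale inequality to each entry of $\pm M$. Outside an event of probability $ce^{-\gamma\delta^2/\vartheta_l}$,
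$$\|M(t)-M(t_l)\|\le\delta\Big(1+\int_{t_l}^t\|\xi\|^2\Big)\quad\text{for all }t\ge t_l .$$
If also $V(t_l)\le R_0+1$ and $\delta$ is small, then (7) gives
$$V(t)+\frac q2\int_{t_l}^t\|\xi\|^2\le R_0+c_0+2$$
on the block. This yields (R1) with $R=(R_0+c_0+2)\max\{1,2/q\}$ once $\vartheta_l\le1/j$. Taking $\delta\le1/(j(1+R))$ yields (R2).

If (R3) fails and $\vartheta_l$ is small, the state stays in one of $\mathcal U_1,\dots,\mathcal U_j$ on a subinterval of length $1/(2j\vartheta_l)$ that starts at an integer. The block contains at most $1+1/\vartheta_{l+1}$ integers. By Lemma 3, the probability of this is at most
$$c\,(1+1/\vartheta_{l+1})\,\varsigma(\vartheta_{l+1})^{-1}e^{-\gamma/\vartheta_l},$$
with $c,\gamma$ depending on $j$. Since $\vartheta_l/\vartheta_{l+1}\le e^{a/\vartheta_0}$ and $\vartheta\log\varsigma(\vartheta)\to0$, this is at most $e^{-\gamma/(2\vartheta_l)}$ for small $\vartheta_l$.

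The Borel–Cantelli lemma now gives part 1. A union bound over $2j+1$ blocks gives part 2. ∎

### 3.2 Limit motions

The weights decrease slowly, but they may increase quickly during a burst of error. One change of time captures both motions.

For each $j$, take a sample path and a $j$-regular time $t^j$ on it. The parameters $a,\vartheta_0$ and the initial state may depend on $j$. Use
$$s=\int_{t^j}^t(\|\xi\|^2+\vartheta)$$
as the new time, and regard the following as functions of $s$:
$$\alpha^j=\alpha,\qquad Z^j=\xi\xi^T,\qquad (X^j,\rho^j,\pi^j)=\frac{(\xi\xi^T,\vartheta,\pi)}{\|\xi\|^2+\vartheta}.$$

**Lemma 5.** Along a subsequence, $(\alpha^j,Z^j)$ converges locally uniformly on $\mathbb R$, and $(X^j,\rho^j,\pi^j)$ converges weak-$*$ on bounded intervals. In the limit, called a *limit motion*, $\alpha$ and $Z$ are Lipschitz and bounded in terms of $R$. Almost everywhere,
$$Z'=F(\alpha)X+XF(\alpha)^T+\eta\rho GG^T,\qquad \alpha'=g(X)-\rho\nabla J(\alpha)+\pi, \tag{10}$$
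$$X,Z,\rho,\alpha,\pi\ge0,\qquad \operatorname{tr}X+\rho=1,\qquad \rho Z=0,\qquad \pi^T\alpha=0 . \tag{11}$$
Moreover,
$$\int\rho\,ds=\infty\quad\text{over every half-line}. \tag{12}$$
If every limit motion has $Z(0)=0$ and $\alpha(0)\in\mathcal Z$, then the algorithm selects $\mathcal Z$.

**Proof.** In the new time, a regular block has length between $1$ and $1+R$, and $\rho^j$ has integral one over it. A fixed bounded interval thus meets a bounded number of blocks, all regular for large $j$. By (R2), the oscillation of $M$ on that interval tends to zero.

By (R1), (5) and (6), the $\alpha^j$ are uniformly bounded and uniformly Lipschitz. The same is true of the $Z^j$ up to a uniformly vanishing error. The other three functions are uniformly bounded. The Arzelà–Ascoli theorem and weak-$*$ compactness give the subsequence.

A product of a uniformly convergent factor and a weak-$*$ convergent factor passes to the limit. Together with $\sigma^2/\vartheta\to\eta$ and $\rho^j\operatorname{tr}Z^j\le1/j$, this gives (10) and (11). For large $j$, any given interval of length $2(1+R)$ contains a whole block, which gives (12).

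Under the final hypothesis, for every $\epsilon>0$ there is $j$ such that $E(t)\le\epsilon$ at every $j$-regular time of every path. Otherwise a sequence of counterexamples would produce a limit motion that violates the hypothesis. Lemma 4 now gives both parts of Definition 1. ∎

The derivative of a Lipschitz function vanishes almost everywhere on a level set. Hence $\pi^T\alpha'=0$ almost everywhere, and
$$F(\alpha)X+XF(\alpha)^T+\eta\rho GG^T=0\quad\text{a.e. on }\{Z=0\}. \tag{13}$$
By (11), this applies almost everywhere on $\{\rho>0\}$.

**Lemma 6.** Consider a limit motion.

1. If there is a locally Lipschitz $S(s)>0$ with $SF(\alpha)+F(\alpha)^TS\le0$ for all $s$, then $Z\equiv0$.
2. Let $h\ge0$ be continuous on the closure of $\alpha(\mathbb R)$ and vanish only at points of a nonempty set $\mathcal Z$. If $(\alpha-b)^T\alpha'\le-\rho h(\alpha)$ a.e. for every $b\in\mathcal Z$, then $\alpha$ is constant and lies in $\mathcal Z$.

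**Proof.** For 1, put $u=\operatorname{tr}(SZ)$. Almost everywhere on $\{Z=0\}$, $u'=0$. Almost everywhere else, $\rho=0$, so $u'\le\operatorname{tr}(S'Z)\le c(s)u$ with $c(s)$ locally bounded. By (11) and (12), $u$ has arbitrarily negative zeros. Gronwall's inequality gives $u\equiv0$.

For 2, boundedness of $\alpha$ gives $\int_{-\infty}^0\rho h(\alpha)<\infty$. By (12), there are $s_k\to-\infty$ with $h(\alpha(s_k))\to0$. Along a subsequence, $\alpha(s_k)\to b\in\mathcal Z$. Since $\|\alpha(s)-b\|$ is nonincreasing, it is identically zero. ∎

## 4. Limit coupling strengths when the noise is comparable to the leakage

The constant weights that make $F(\alpha)$ Hurwitz form the set
$$\mathcal S=\{\alpha\ge0:\lambda_k(\alpha)\in\Lambda\text{ for }k=2,\dots,N\}.$$
Let $\Psi$ be an antiderivative of $-v$ on $\Lambda$, and define on $\mathcal S$
$$\Phi(\alpha)=J(\alpha)+\eta\sum_{k=2}^N\Psi(\lambda_k(\alpha)). \tag{14}$$
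Since $\Psi$ is analytic, $\Phi$ is smooth, and
$$\partial\Phi/\partial\alpha_e=J_e'(\alpha_e)-\eta\,d_e^Tv(L(\alpha))d_e .$$
A point $\alpha\in\mathcal S$ is a KKT point if $\nabla\Phi(\alpha)\ge0$ and $\alpha^T\nabla\Phi(\alpha)=0$.

**Theorem 1.** Let Assumptions 1–3 hold with $\eta>0$.

1. If $a>0$, then from every initial state, almost surely, $x_i-\bar r\to0$ for all $i$, the strengths $\alpha(t)$ are bounded, and all their limit points are KKT points of $\Phi$ in $\mathcal S$.
2. If $v$ is nonincreasing on $[0,\infty)$, then $\Phi$ has a unique minimizer $\alpha_\eta$ on $\mathcal S$, and the algorithm selects $\{\alpha_\eta\}$.

**Proof.** *Step 1: eigenvalues with large modal variance can only rise.* Consider any limit motion. By (13) and Lemma 2, almost everywhere on $\{\rho>0\}$ we have $\alpha\in\mathcal S$ and
$$X=\eta\rho\sum_k\phi_k\phi_k^T\otimes\Sigma_{\lambda_k},\qquad g_e(X)=\eta\rho\,d_e^Tv(L(\alpha))d_e, \tag{15}$$
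where the $\phi_k$ are orthonormal eigenvectors of $L(\alpha)$.

By Lemma 1, $\lambda_k'=\sum_e\alpha_e'(d_e^T\phi)^2$ for some unit eigenvector $\phi$ of $\lambda_k$. Where $\rho=0$, this is nonnegative. Where $\rho>0$, (10) and (15) give
$$\lambda_k'\ge\rho\sum_e\big[\eta v(\lambda_k)(d_e^T\phi)^4-J_e'(\alpha_e)(d_e^T\phi)^2\big]\ge\rho\,(c_1v(\lambda_k)-c_2).$$
Here $c_1=\eta\lambda_2(\mathbf 1)^2/m$ by the Cauchy–Schwarz inequality, and $c_2$ is the same for all limit motions. Put $\mathcal O=\{\lambda\ge0:c_1v(\lambda)>c_2+1\}$. This set is relatively open, contains $[0,\infty)\setminus\Lambda$, and satisfies
$$\lambda_k'\ge\rho\quad\text{a.e. on }\{\lambda_k\in\mathcal O\}. \tag{16}$$

*Step 2: a limit motion whose eigenvalues avoid $\mathcal O$ is a gradient flow.* Such a motion stays in a compact subset of $\mathcal S$. Apply Lemma 6 with $S$ solving $SF+F^TS=-I$. It gives $Z\equiv0$. Then (13) implies (15) almost everywhere, and $\operatorname{tr}X+\rho=1$ forces $\rho>0$. Consequently
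$$\alpha'=-\rho\nabla\Phi(\alpha)+\pi,\qquad (\Phi\circ\alpha)'=-\|\alpha'\|^2/\rho. \tag{17}$$
If $\Phi\circ\alpha$ is constant on an interval, then $\alpha$ is constant there and $\nabla\Phi=\pi/\rho$. So $\alpha$ is then a KKT point.

*Step 3: proof of part 1.* Fix a sample path on which the first conclusion of Lemma 4 holds for every $j$. Every sequence of times tending to infinity has a subsequence that generates a limit motion. In this step consider only these motions. All their values $\alpha(s)$ are limit points of $\alpha(t)$.

We use the following observation. Let $H$ be continuous near the limit set of $\alpha(t)$, and suppose that
$$\liminf_t H(\alpha(t))<h<\limsup_t H(\alpha(t)).$$
Then some motion has $H(\alpha(0))=h$ and satisfies
$$H(\alpha(s))\ge h\ \text{ for all }s\ge0,\qquad\text{or}\qquad H(\alpha(s))>h\ \text{ for some }s>0. \tag{18}$$
To see this, fix $h'$ strictly between $h$ and the upper limit. There are arbitrarily late intervals on which $H$ goes from $h$ to $h'$ without falling below $h$. Generate a motion from their left endpoints. Along a subsequence, their lengths in the new time either tend to infinity or converge. These cases give the two alternatives.

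By (12) and (16), an eigenvalue that starts at a point of $\mathcal O$ never falls below it and eventually exceeds it. The observation with $H=-\lambda_k$ therefore shows that the open interval between $\liminf_t\lambda_k$ and $\limsup_t\lambda_k$ does not meet $\mathcal O$. If some motion had $\lambda_k(s)\in\mathcal O$, that eigenvalue would sweep a nondegenerate subinterval of $\mathcal O$ consisting of limit values, a contradiction.

Thus Step 2 applies to all these motions. In particular, $\xi(t)\to0$, and the limit set of $\alpha(t)$ is a compact subset of $\mathcal S$.

A KKT point is critical for the restriction of $\Phi$ to the relatively open face of the orthant that contains it. By Sard's theorem, the values of $\Phi$ at KKT points form a null set. If $\Phi(\alpha(t))$ did not converge, we could choose $h$ outside this set and strictly between its lower and upper limits. By Step 2, any motion starting at level $h$ has $\Phi<h$ for all $s>0$, contrary to (18). So $\Phi(\alpha(t))$ converges, and $\Phi$ is constant along every motion. Step 2 now proves part 1.

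*Step 4: proof of part 2.* If $v$ is nonincreasing, then $\Lambda$ is a half-line and $\mathcal S$ is convex. On $\Lambda$, the nonconstant rational function $v$ is strictly decreasing. By Lemma 1, $\nabla\Phi$ is strictly monotone, so $\Phi$ is strictly convex. Part 1, applied with any $a>0$, provides a KKT point $\alpha_\eta$. It is the unique minimizer.

Now take an arbitrary limit motion. The set $\mathcal O$ is empty or an interval starting at zero. If $\lambda_k(s_0)\in\mathcal O$, then (16) gives $\lambda_k(s)\le\lambda_k(s_0)-\int_s^{s_0}\rho$ for all $s\le s_0$. This contradicts (12) and $\lambda_k\ge0$. Hence Step 2 applies, so $Z\equiv0$. Convexity and (17) give
$$(\alpha-\alpha_\eta)^T\alpha'\le-\rho\,(\Phi(\alpha)-\Phi(\alpha_\eta)).$$
Lemma 6 yields $\alpha\equiv\alpha_\eta$, and Lemma 5 completes the proof. ∎

**Remark 2.** By the scaling in Remark 1, part 2 covers a fixed noise intensity and a fixed leakage when the adaptation rate $\mu$ is small. For every fixed tolerance and all large times, the strengths are within that tolerance of $\alpha_\eta$, with $\eta=\sigma^2/\vartheta$, except with probability at most $e^{-\gamma/\mu}$.

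## 5. Minimum-cost coupling strengths under weak noise

**Assumption 4.** There is $\lambda^*>0$ such that:

1. $A_\lambda$ has an eigenvalue with positive real part for $0\le\lambda<\lambda^*$.
2. $A_\lambda$ is Hurwitz for $\lambda>\lambda^*$.
3. The eigenvalues of $A_{\lambda^*}$ on the imaginary axis are algebraically simple.

This condition concerns one agent and does not involve the graph. The next result shows how to meet it.

**Proposition 1.** Let $(A,B)$ be stabilizable with $p=1$. Suppose that $A$ has an eigenvalue with positive real part and none on the imaginary axis. Then Assumption 4 holds for all sufficiently small $Q>0$.

**Proof.** Write $A=\operatorname{diag}(A_u,A_s)$, with $-A_u$ and $A_s$ Hurwitz. Since $A$ has no imaginary eigenvalues, the stabilizing solution of (1) exists at $Q=0$ and is continuous there. It equals $\operatorname{diag}(P_u,0)$ with $P_u>0$.

For this solution, the spectrum of $A_\lambda$ consists of those of $A_s$ and $A_u-\lambda B_uK_u$. By (2), an eigenpair $(z,y)$ of the latter satisfies
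$$2\operatorname{Re}z=(1-2\lambda)\,|K_uy|^2/(y^*P_uy).$$
Here $K_uy\ne0$, since otherwise $z$ would be an imaginary eigenvalue of $A_u$. So $A_\lambda$ is exponentially unstable for $\lambda<1/2$.

At $\lambda=1/2$, the block $A_u-\lambda B_uK_u$ is skew-adjoint with respect to $P_u$ and controllable from one input. Its eigenvalues are therefore simple, and by the formula above their real parts have negative derivatives in $\lambda$.

Choose a small $\epsilon>0$ and then a small $Q>0$. By continuity, $A_\lambda$ is exponentially unstable on $[0,\frac12-\epsilon]$. On $[\frac12-\epsilon,\frac12]$, the eigenvalues near the imaginary axis are simple with strictly decreasing real parts, and the others are stable. For $\lambda\ge1/2$, $A_\lambda$ is Hurwitz by (2). ∎

Under Assumption 4, constant weights make $F(\alpha)$ Hurwitz exactly when $\lambda_2(\alpha)>\lambda^*$. Their infimal cost is the value $J^*$ of the convex program
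$$\text{minimize }J(\alpha)\quad\text{subject to}\quad\alpha\ge0,\quad L(\alpha)\ge\lambda^*I. \tag{19}$$
Let $\mathcal A$ be its feasible set and $\mathcal A^*$ its set of minimizers, which is nonempty and compact.

**Lemma 7.** Under Assumption 4, there is a locally Lipschitz family $P_*(\lambda)>0$ on $[\lambda^*,\infty)$ with $P_*A_\lambda+A_\lambda^TP_*\le0$.

**Proof.** Near $\lambda^*$, the critical eigenvalues $z_k(\lambda)$ and their spectral projections $\Pi_k(\lambda)$ are analytic. Put $\Pi_0=I-\sum_k\Pi_k$ and
$$P_1(\lambda)=\sum_k\Pi_k^*\Pi_k+\int_0^\infty(e^{A_\lambda t}\Pi_0)^*e^{A_\lambda t}\Pi_0\,dt .$$
This matrix is real, positive definite and smooth near $\lambda^*$. For $\lambda\ge\lambda^*$ in that neighborhood,
$$P_1A_\lambda+A_\lambda^TP_1=\sum_k2\operatorname{Re}z_k\,\Pi_k^*\Pi_k-\Pi_0^*\Pi_0\le0 .$$
For $\lambda>\lambda^*$, let $P_2$ solve $P_2A_\lambda+A_\lambda^TP_2=-I$. Join $P_1$ and $P_2$ by a smooth partition of unity. ∎

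**Theorem 2.** Let Assumptions 1–4 hold with $\eta=0$. Then Algorithm 1 selects $\mathcal A^*$. In particular, for $0<a\le1$ and every initial state, almost surely
$$x_i(t)-\bar r(t)\to0\ \text{ for all }i,\qquad \operatorname{dist}(\alpha(t),\mathcal A^*)\to0,\qquad J(\alpha(t))\to J^* .$$

**Proof.** Consider any limit motion.

*Step 1: the weights are feasible.* We claim that $\rho=0$ almost everywhere on the open set $\{s:\lambda_2(\alpha(s))<\lambda^*\}$. Otherwise, by (11), this set contains a point $s_0$ such that $Z(s_0)=0$ and $\rho$ has positive integral over every neighborhood of $s_0$.

By Assumption 4, $(0,\alpha(s_0))$ lies in some $\mathcal U_k$. On a compact interval $I$ around $s_0$ of length less than one,
$$\operatorname{tr}Z<\delta_k^2,\qquad\|\alpha-\alpha^k\|<\delta_k .$$
For large $j$, the approximating path therefore stays in $\mathcal U_k$ throughout $I$. Meanwhile $\tau$ increases by $\int_I\rho^j\to\int_I\rho>0$. Since $I$ meets at most two blocks, this contradicts (R3). The claim follows.

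By (10), $\lambda_2$ is thus nondecreasing on every component of $\{\lambda_2<\lambda^*\}$. Such a component cannot have a finite left endpoint, because $\lambda_2=\lambda^*$ there. It cannot be unbounded either, by (12). Hence $\alpha(s)\in\mathcal A$ for all $s$.

*Step 2: there are no bursts.* Put
$$S(s)=\sum_k\phi_k\phi_k^T\otimes P_*(\lambda_k),$$
using orthonormal eigenpairs of $L(\alpha(s))$. Lemma 1, applied to each entry of $P_*$, shows that $S$ is Lipschitz, even where eigenvalues coincide. By Lemma 7, $S>0$ and $SF+F^TS\le0$. Lemma 6 gives $Z\equiv0$.

*Step 3: the adaptation term is an inward normal to $\mathcal A$.* By (13), $FX+XF^T=0$ almost everywhere. The block $X_k=(\phi_k\otimes I)^TX(\phi_k\otimes I)$ therefore satisfies
$$A_{\lambda_k}X_k+X_kA_{\lambda_k}^T=0 .$$
It vanishes whenever $\lambda_k>\lambda^*$. Since $\phi_k^TY(X)\phi_k=\operatorname{tr}(KX_kK^T)$, we obtain
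$$\operatorname{tr}\big[(L(\alpha)-\lambda^*I)Y(X)\big]=0. \tag{20}$$
For every $b\in\mathcal A$, it follows that
$$(\alpha-b)^Tg(X)=\operatorname{tr}[(L(\alpha)-L(b))Y(X)]=-\operatorname{tr}[(L(b)-\lambda^*I)Y(X)]\le0 .$$

*Step 4: the leakage selects the optimum.* For $b\in\mathcal A^*$, Step 3, (10), (11) and convexity give
$$(\alpha-b)^T\alpha'\le-\rho\,(J(\alpha)-J^*).$$
By Lemma 6, $\alpha$ is constant and lies in $\mathcal A^*$. Lemma 5 completes the proof. ∎

For $J=\sum_e\alpha_e$, homogeneity of $\lambda_2$ shows that the points of $\mathcal A^*$ maximize $\lambda_2(\alpha)/\sum_e\alpha_e$. After normalization, they attain Fiedler's absolute algebraic connectivity [8] and solve the fastest mixing Markov process problem [9]. The dual of that problem is maximum variance unfolding [9], and the tracking errors solve it.

**Corollary 1.** In the setting of Theorem 2, let $a>0$ and $Y_l=\int_{t_l}^{t_{l+1}}Y(\xi\xi^T)\,dt$. Almost surely, the sequence $(\alpha(t_l),Y_l)$ is bounded, and each of its limit points $(\alpha,Y)$ is a primal–dual optimal pair for (19). That is,
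$$\alpha\in\mathcal A^*,\qquad Y\ge0,\qquad \operatorname{tr}[(L(\alpha)-\lambda^*I)Y]=0,\qquad d_e^TYd_e\le J_e'(\alpha_e),$$
with equality in the last relation when $\alpha_e>0$. If $J_e(\alpha_e)=c_e\alpha_e^\nu$ with $c_e>0$ and a common $\nu\in\{1,2\}$, then almost surely
$$\lim_{t\to\infty}\frac1{\tau(t)}\int_0^t\sum_{i=1}^N\|K(x_i-\bar r)\|^2\,dt'=\frac{\nu J^*}{\lambda^*}. \tag{21}$$

**Proof.** Boundedness follows from (R1). Generate a limit motion from the given subsequence of the $t_l$. Pass to a further subsequence on which the block lengths in the new time converge to some $\ell$. Then $Y=\int_0^\ell Y(X)\,ds$ and $\int_0^\ell\rho\,ds=1$.

The motion has constant $\alpha\in\mathcal A^*$, so $g(X)+\pi=\rho\nabla J(\alpha)$. Integrating this equation and (20) gives the optimality conditions. They imply $\lambda^*\operatorname{tr}Y=\alpha^T\nabla J(\alpha)$, which equals $\nu J^*$ for the stated costs. Since $\operatorname{tr}Y(\xi\xi^T)=\sum_i\|K(x_i-\bar r)\|^2$, summing over the blocks gives (21). ∎

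**Remark 3.** Both leakage and noise are needed in Theorem 2, as the quadratic cost of [1] shows. An integrable leakage gives $\alpha(t)\ge e^{-\tau(\infty)}\alpha(0)$, so a large initial overestimate is never removed. Without noise, $\xi(0)=0$ gives $\alpha\to0\notin\mathcal A$. If $\eta>0$, Theorem 1 places the limit points in $\{\lambda_2>\lambda^*\}$, where the cost exceeds $J^*$. Optimality also has a price: by (21), the tracking error is not square integrable.

**Remark 4.** If the references carry no noise, the edges can supply it. The two ends of each edge add a shared noise, independent across edges, to their filter inputs with opposite signs. This preserves $\sum_is_i=0$ and replaces $G$ by $[d_1\ \cdots\ d_m]\otimes B$. Theorem 2 and Corollary 1 remain valid, since their proofs use $G$ only through the stabilizability of $(F(\alpha),G)$.

## 6. Examples

The following examples are computed in closed form.

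**Scalar signals.** Let $A=a_0\ge0$, $B=1$ and $K=k$. Then $v(\lambda)=k/(2(\lambda-a_0/k))$ for $\lambda>a_0/k$, and part 2 of Theorem 1 applies with
$$\Phi(\alpha)=J(\alpha)-\frac{\eta k}{2}\log\det\Big(L(\alpha)-\frac{a_0}{k}I\Big).$$
For $a_0>0$, the points $\alpha_\eta$ form the central path of (19) for this barrier. The ratio of noise intensity to leakage sets the barrier parameter. For single integrators, the matrix-tree theorem gives $\det L(\alpha)=N\sum_T\prod_{e\in T}\alpha_e$, where the sum is over spanning trees. With $J=\sum_e\alpha_e$, the selected weights then maximize the weighted number of spanning trees among all weights with the same total.

**Second-order signals.** For a controllable single-input pair, write
$$K(zI-A)^{-1}B=\frac{k_1z+k_0}{z^2+a_1z+a_0}.$$
Here $k_1=KB>0$. Also $k_0>0$, because (2) makes the zero dynamics stable. With $p_i=a_i+\lambda k_i$, the consensus region is $\{p_0>0,\ p_1>0\}$, and on it
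$$v(\lambda)=\frac{k_1^2}{2p_1}+\frac{k_0^2}{2p_0p_1}.$$
So part 2 of Theorem 1 applies for every $Q$, including for double integrators. Assumption 4 holds if $\min\{a_0,a_1\}<0$ and $a_0/k_0\ne a_1/k_1$. For the linearized inverted pendulum,
$$A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad Q=I,$$
one finds $K=(1+\sqrt2)(1\ \ 1)$ and $\lambda^*=\sqrt2-1$.

**A graph with a bottleneck.** Join two complete graphs on $k\ge3$ nodes by one bridge, and let $J=\sum_e\alpha_e$. Let $y$ equal $\pm\frac12$ at the ends of the bridge and $\pm\frac32$ at the other nodes, with one sign on each side. Every feasible $\alpha$ satisfies
$$\sum_e\alpha_e\ge\sum_{e=\{i,j\}}\alpha_e(y_i-y_j)^2\ge\lambda^*\|y\|^2=\lambda^*\frac{9k-8}{2}.$$
Equality forces zero weight wherever $y_i=y_j$, and it forces $y$ to be a Laplacian eigenvector for $\lambda^*$. These conditions give weight $\lambda^*(3k-2)/2$ on the bridge and $3\lambda^*/2$ on each edge adjacent to it. The resulting nonzero eigenvalues are $\lambda^*$ times $1$, $3/2$, $3k/2$ and $9k/2-3$. So these weights are the unique optimum.

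By Theorem 2, the law asymptotically switches off every edge outside this spanning tree. By comparison, the static design of [1] puts at least $1/(2\lambda_2(\mathbf 1))\ge k/4$ on each of the $k(k-1)+1$ edges. Its total weight is of order at least $k^3$, while the selected total is of order $k$. For the pendulum with $k=10$, the totals are at least $227.5$ and about $17.0$.

## 7. Conclusions

On a connected undirected graph with independent noise in the reference inputs, the linear edge-based adaptive law with slowly vanishing leakage solves a network design problem. When the noise intensity is comparable to the leakage, the law approaches the KKT points of the potential (14). When the noise is weaker, within the limits of Assumption 3, and Assumption 4 holds, it approaches the global optimum of (19), and the tracking errors provide the dual solution.

The results do not cover directed graphs, persistent deterministic differences between the inputs, or the boundary-layer term of [1]. The weak-noise limit for a disconnected consensus region also remains open.
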